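\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sol}{\theta_{\mathrm{sol}}}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\conv}{conv}

\title{\LARGE\bf Sequential Randomized Algorithms for Uncertain Convex Problems with Arbitrary Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential randomized algorithms for uncertain convex problems are known to return a solution with violation probability at most $\varepsilon$, with confidence $1-\delta$, if every sampled problem has a unique minimizer and this minimizer is computed exactly. We obtain the same guarantee from convexity alone. The solver may return any point satisfying the constraints it receives, and the candidate solution is a centerpoint of its answers. With $n$ design variables, our first algorithm uses $O(n\ln n/\varepsilon)$ samples per design problem, which is within a factor $O(\ln n)$ of what an exact solver needs. The second reuses samples, and its design problems have $O(n^2\ln n)$ constraints for all $\varepsilon$ and $\delta$. Both have polynomial a priori bounds on the number of solver calls. Examples show that schemes returning a single answer of the solver can fail with probability one under an arbitrarily small optimization error.
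\end{abstract}

\section{Introduction}
Randomization has become a standard way to handle convex design problems whose constraints depend on an uncertain parameter. Its attraction is that the guarantees involve only the number $n$ of design variables, the accuracy $\varepsilon$ and the confidence $1-\delta$, however the uncertainty enters the constraints. The available methods are either non-sequential or sequential.

The main non-sequential method is the scenario approach \cite{CC05,CG08}, which solves one problem with $O((n+\ln(1/\delta))/\varepsilon)$ sampled constraints. Since this problem can be large, Chamanbaz, Dabbene, Tempo, Venkataramanan and Wang \cite{source} proposed to solve smaller problems first and to test each solution on validation samples. Their main theorem states that the returned point has violation probability at most $\varepsilon$ with confidence $1-\delta$. Later work bounded the number of repetitions at a fixed design size \cite{RSD} and used the observed number of support constraints to stop early \cite{GCC}. The scenario solution can also be computed through subproblems with $O(n^2)$ constraints by Clarkson's method \cite{Clarkson}.

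These results concern the exact minimizer of a sampled problem. Ties can be allowed if a fixed rule breaks them exactly \cite{CC05}, and infeasible samples can be accommodated \cite{Cal10}. The recent sharp bounds of \cite{Cal26} apply to decision rules with the combinatorial structure of exact minimization. A numerical solver, however, stops at a tolerance, and on a feasibility problem it returns a point of its own choosing. With strict matrix inequalities a minimizer need not even exist. Guarantees for such points have required additional structure, such as a finite VC dimension \cite{ATC} or a margin with Lipschitz constraints \cite{LA,Lauer}, or have been a posteriori and possibly vacuous \cite{CGR}. Convexity does not bound the VC dimension, even in the plane \cite{BJ}.

In this paper we show that no additional structure is needed. We reach the conclusion of \cite[Theorem 1]{source} for every solver whose answers satisfy the constraints passed to it. The key fact is that a point lying deep inside the distribution of the solver's answers has a small probability of violation, even when every single answer has a large one. The resulting methods have three advantages: 1.~they need neither exactness, nor uniqueness, nor existence of minimizers, and the first one also allows infeasible samples; 2.~the size of the design problems is bounded a priori, independently of $\delta$ in the first algorithm and of both $\varepsilon$ and $\delta$ in the second; 3.~the cost guarantee of the solver carries over to the returned point. To our knowledge, these are the first a priori guarantees for arbitrary solvers that rest on convexity alone.

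Several tools come from elsewhere. Radon points were used in \cite{Kamp} to combine hypotheses that already generalize, and centerpoints replace majority votes in \cite{KLMY,BHMZ}. Our second algorithm uses the reweighting of \cite{Clarkson} and a form of bagging \cite{Breiman}. The order $n\ln n$ comes from a sampling argument based on Forster's transform \cite{Forster}, which is used in \cite{FD} to construct Tverberg partitions. We apply it on the dual side, to the normals of the violated constraints.

In the second part of the paper we give worst-case examples. They show that the theorem of \cite{source} does not extend to inexact solvers, that more than $n/2$ answers must in general be combined, and that the design size of the first algorithm is optimal in its class up to a factor $O(\ln n)$.

\section{Problem Formulation and Preliminaries}
We consider the problem
\begin{equation}\label{eq:robust}
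\inf_{\theta\in\Theta}\ c^T\theta\quad\text{subject to}\quad f(\theta,q)\le0\ \text{ for all } q\in\Q,
\end{equation}
where $\Theta\subset\R^n$ and $q$ is a random element of $\Q$. We write $C(q)\doteq\{\theta\in\Theta: f(\theta,q)\le 0\}$ and $[m]\doteq\{1,\ldots,m\}$. All sets, maps and selection rules are taken to be measurable, and orders of magnitude refer to $n\ge2$.

\begin{definition}[Probability of Violation]
For $\theta\in\Theta$, let $V(\theta)\doteq\Pr\{q:\theta\notin C(q)\}$.
\end{definition}

\begin{assumption}[Convexity]\label{as:convex}
The set $\Theta$ and all the sets $C(q)$ are convex.
\end{assumption}

These sets need not be closed or bounded. Only the sign of $f$ is used, so quasiconvex constraints and strict inequalities are covered.

\subsection{The Scenario Approach}
A list of samples $q^{(1)},\ldots,q^{(N)}$ defines the scenario problem
\begin{equation}\label{eq:scenario}
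\inf_{\theta\in\Theta}\ c^T\theta\quad\text{subject to}\quad f(\theta,q^{(i)})\le0,\quad i\in[N].
\end{equation}
The analysis in \cite{source} takes $\Theta$ closed and $f(\cdot,q)$ convex, and it adds the following hypothesis, \emph{which we do not make}.

\begin{assumption}[Feasibility and Uniqueness]\label{as:unique}
For every list, problem \eqref{eq:scenario} has a feasible set with nonempty interior and exactly one minimizer.
\end{assumption}

Under these hypotheses, the minimizer $\widehat\theta_N$ obtained from independent identically distributed (i.i.d.) samples satisfies \cite{CG08}
\[
\Pr\{V(\widehat\theta_N)>\varepsilon\}\le\sum_{i=0}^{n-1}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}.
\]
This inequality certifies the last iteration of \cite[Algorithm 1]{source}, and it is there that exactness is needed.

\subsection{Scenario with an Arbitrary Solver}
\begin{definition}[Solver]
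A solver maps a finite list of samples, together with a random seed, either to a feasible point of \eqref{eq:scenario} or to the failure symbol $\bot$. It is \emph{$\eta$-accurate} if, whenever \eqref{eq:scenario} is feasible, it returns a point whose cost exceeds the infimum by at most $\eta$.
\end{definition}

Each call uses a fresh independent seed, and the solver has no memory of earlier calls. Its answer may depend on the list in any way. We denote by $\mu_N(A)$ the probability that a call on $N$ i.i.d.\ samples returns a point of $A\subset\R^n$. The total mass of $\mu_N$ is less than one if failures have positive probability.

\subsection{Depth and Centerpoints}
\begin{definition}[Depth and Centerpoint]
The Tukey depth of $\theta$ with respect to a measure $\mu$ on $\R^n$ is
\[
\depth_\mu(\theta)\doteq\inf\{\mu(H): H\text{ is a closed halfspace containing }\theta\}.
\]
A point is a \emph{$\gamma$-centerpoint} of a list $y_1,\ldots,y_K$ if every closed halfspace containing it contains at least $\gamma K$ entries of the list.
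\end{definition}

Every nonempty list has a $\frac1{n+1}$-centerpoint \cite{Rado}. We fix $\gamma\in(0,\frac1{n+1}]$ and a rule selecting a $\gamma$-centerpoint, which we call \emph{the} centerpoint. Orders of magnitude are given for $\gamma=\frac1{n+1}$. We shall use the following property:
\begin{equation}\label{eq:miss}
\text{a convex set that misses the centerpoint misses at least $\gamma K$ entries.}
\end{equation}
It follows by separating the centerpoint from the convex hull of the entries that lie in the set. In particular, the centerpoint belongs to the convex hull of the list.

The next lemma is a variant of the $\varepsilon$-net theorem \cite{HW} with explicit constants. For $a,\beta\in(0,1)$, let
\begin{equation}\label{eq:K}
K(a,\beta)\doteq\left\lceil\frac1a\left((n+1)\ln\frac{48}a+\ln\frac2\beta\right)\right\rceil .
\end{equation}

\begin{lemma}\label{lem:net}
Let $K=K(a,\beta)$, let $y_1,\ldots,y_K$ be i.i.d.\ in $\R^n\cup\{\bot\}$, and let $\mu$ be the restriction of their law to $\R^n$. With probability at least $1-\beta$, every closed halfspace $H$ containing at least $aK$ of them has $\mu(H)>a/30$.
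\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:net}.
\end{IEEEproof}

\section{Sequential Randomized Algorithms}
Validation can reject a bad candidate, but it cannot produce a good one, and an inexact solver may return only bad ones. We therefore insert an aggregation step between design and validation. It is justified by the following inequality, which takes the place of the scenario bound.

\begin{lemma}\label{lem:depth}
Let Assumption \ref{as:convex} hold. For every distribution of $q$, every solver, every even $N$ and every $\theta\in\Theta$,
\begin{equation}\label{eq:depth}
\depth_{\mu_N}(\theta)\le 25\,n\exp\left(-\frac{N\,V(\theta)}{32\,n}\right).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:depth}.
\end{IEEEproof}

Thus all points of depth at least $\tau$ satisfy $V(\theta)\le(32n/N)\ln(25n/\tau)$. The logarithmic dependence on $\tau$ matters because, in general, only a depth of order $1/n$ is available. A bound proportional to $1/\tau$ would cost a further factor $n$.

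\subsection{Independent Design Samples}
Algorithm \ref{alg:one} draws new design samples at each iteration, as in \cite{source}. It keeps their number fixed, and it remembers the previous answers of the solver.

\begin{algorithm}
\caption{\textsc{Sequential Centerpoint Algorithm: Independent Design Samples}}
\label{alg:one}
\begin{enumerate}
\item \textsc{Initialization}\newline
Choose $\varepsilon,\delta\in(0,1)$. Let $k=0$ and
\begin{gather*}
N=2\left\lceil\frac{16n}\varepsilon\ln\frac{3000\,n}\gamma\right\rceil,\qquad
k_0=\left\lceil8\ln\frac{27}\delta\right\rceil,\\
k_t=K\!\left(\frac\gamma4,\frac\delta3\right),\qquad
M=\left\lceil\frac1\varepsilon\ln\frac{3k_t}\delta\right\rceil.
\end{gather*}
\item \textsc{Update}\newline
\textbf{If} $k=k_t$, return $\bot$. \textbf{Else}, increase $k$ by one.
\item \textsc{Design}\newline
Call the solver on $N$ new i.i.d.\ samples and store its answer $y_k$.
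\item \textsc{Aggregation}
\begin{itemize}
\item \textbf{If} $k<k_0$, or fewer than $\lceil k/4\rceil$ of $y_1,\ldots,y_k$ are points, go to step 2.
\item Let $\widehat\theta_k$ be the centerpoint of the $\lceil k/4\rceil$ stored points of lowest cost.
\item \textbf{If} $k=k_t$, return $\sol=\widehat\theta_k$.
\end{itemize}
\item \textsc{Validation}\newline
Draw $M$ new i.i.d.\ samples. \textbf{If} $\widehat\theta_k$ satisfies all of them, return $\sol=\widehat\theta_k$. \textbf{Else}, go to step 2.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:one}
Let Assumption \ref{as:convex} hold and let the solver be arbitrary. Algorithm \ref{alg:one} makes at most $k_t=O(n^2\ln n+n\ln(1/\delta))$ calls, each on $N=O(n\ln n/\varepsilon)$ samples, and has the following properties.
\begin{enumerate}
\item[(i)] The probability that it returns a point with $V(\sol)>\varepsilon$ is at most $2\delta/3$. If the solver never fails, a point is always returned.
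\item[(ii)] Let $J$ be any number such that one call returns a point of cost at most $J$ with probability at least $1/2$. Then, with probability at least $1-\delta$, a point is returned and
\[
V(\sol)\le\varepsilon,\qquad c^T\sol\le J.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:one}.
\end{IEEEproof}

\begin{remark}[Cost and Infeasible Problems]
The algorithm does not need to know $J$. Suppose that the solver is $\eta$-accurate and that $V(\theta^\circ)\le1/(2N)$. Then $\theta^\circ$ is feasible for a design problem with probability at least $1/2$, so (ii) holds with $J=c^T\theta^\circ+\eta$. This applies to every feasible point of \eqref{eq:robust}, and it can apply when \eqref{eq:robust} is infeasible, a case left for future work in \cite{source}. The tolerance $\eta$ affects the cost only. It enters neither $N$ nor $\varepsilon$.
\end{remark}

\subsection{Reused Design Samples}
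For small $\varepsilon$, the design problems of Algorithm \ref{alg:one} are still large, and its total number of samples is of order $n^3/\varepsilon$ up to logarithms. Both can be reduced by reusing samples. Let
\begin{equation}\label{eq:par}
N_0=2\left\lceil\frac{48n}\gamma\ln\frac{750\,n}\gamma\right\rceil,\qquad
K_0=K\!\left(\gamma,\frac18\right),\qquad
D=\frac{180(n+1)}\gamma\ln\frac{180}\gamma .
\end{equation}
The following routine, called \textsc{Reduce}, finds a point satisfying a list of $m\ge1$ samples through calls of size $N_0$.
\begin{enumerate}
\item[a)] Give weight one to each entry of the list.
\item[b)] Call the solver $K_0$ times, each time on $N_0$ entries drawn independently with probabilities proportional to the weights. Let $z$ be the centerpoint of the answers.
\item[c)] If the entries violated by $z$ carry at most a fraction $\gamma/3$ of the total weight, accept $z$ and double their weights.
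\item[d)] Repeat b) and c) until $R=\lceil(3/\gamma)\ln(2m)\rceil$ points have been accepted, and return the centerpoint of these points.
\end{enumerate}
On the empty list, \textsc{Reduce} just calls the solver. The routine is itself only an arbitrary solver, so Algorithm \ref{alg:two} aggregates its answers once more, over random halves of one pool of samples.

\begin{algorithm}
\caption{\textsc{Sequential Centerpoint Algorithm: Reused Design Samples}}
\label{alg:two}
\begin{enumerate}
\item \textsc{Initialization}\newline
Choose $\varepsilon,\delta\in(0,1)$. Let $k=0$ and $L=\lceil32D/\varepsilon\rceil$.
\item \textsc{Update}\newline
Increase $k$ by one and draw a new pool of $L$ i.i.d.\ samples.
\item \textsc{Design}\newline
Draw $K_0$ independent uniformly distributed subsets of $[L]$. Apply \textsc{Reduce} to each of the corresponding sublists. If a subset is drawn again, repeat its earlier answer.
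\item \textsc{Aggregation}\newline
Let $\widehat\theta_k$ be the centerpoint of these $K_0$ answers.
\item \textsc{Validation}\newline
Draw $M_k=\lceil(12/\varepsilon)\ln(4^k/\delta)\rceil$ new i.i.d.\ samples. \textbf{If} $\widehat\theta_k$ violates at most $\varepsilon M_k/2$ of them, return $\sol=\widehat\theta_k$. \textbf{Else}, go to step 2.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:two}
Let Assumption \ref{as:convex} hold and suppose that the solver never fails. Then Algorithm \ref{alg:two} terminates almost surely, and $V(\sol)\le\varepsilon$ with probability at least $1-\delta$. Moreover:
\begin{enumerate}
\item[(i)] every call involves at most $N_0=O(n^2\ln n)$ samples;
\item[(ii)] more than $k$ iterations occur with probability at most $2^{-k}$;
\item[(iii)] the expected number of samples drawn is $O((n^2\ln n+\ln(1/\delta))/\varepsilon)$, and the expected number of calls is $O(n^5\ln^2n\,\ln(n/\varepsilon))$;
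\item[(iv)] if the solver is $\eta$-accurate, $c^T\sol$ exceeds the value of \eqref{eq:robust} by at most $\eta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:two}.
\end{IEEEproof}

\subsection{Termination and Overall Complexity}
Table \ref{tab:compare} compares the two algorithms with their counterparts for exact solvers. For fixed $\delta$, allowing an arbitrary solver multiplies the design size by $O(\ln n)$ in both regimes. The main price is paid in the number of calls and of samples. When exact minimizers are available, the classical methods remain cheaper in these two respects.

\begin{table}[!t]
\centering
\begin{tabular}{llll}
\toprule
\emph{Method}&\emph{Solver}&\emph{Largest Design Problem}&\emph{Calls}\\
\midrule
Algorithm 1 of \cite{source}&exact&$N_s=O((n+\ln\frac1\delta)/\varepsilon)$&set by the user\\
Algorithm \ref{alg:one}&arbitrary&$O(n\ln n/\varepsilon)$&$O(n^2\ln n+n\ln\frac1\delta)$\\
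\midrule
Scenario problem via \cite{Clarkson}&exact&$O(n^2)$&$O(n\ln N_s)$ expected\\
Algorithm \ref{alg:two}&arbitrary, no failures&$O(n^2\ln n)$&$O(n^5\ln^2n\,\ln\frac n\varepsilon)$ expected\\
\bottomrule
\end{tabular}
\caption{A Priori Bounds with Exact and Arbitrary Solvers}
\label{tab:compare}
\end{table}

Aggregation is a computation on finitely many known points and does not involve $f$. We assume that it is done in exact arithmetic. Iterated Radon points give a centerpoint with $\gamma$ of order $1/n^2$, with probability at least $1-\varphi$, in a number of arithmetic operations polynomial in $n$ and $\ln(1/\varphi)$ \cite{CEMST,HJ}. The result always lies in the convex hull of the input. The proof of Theorem \ref{th:one} uses more than this only at iteration $k_t$, so this procedure can be used in Algorithm \ref{alg:one} if $\varphi$ is added to the failure probabilities. The order of $N$ is unchanged, and $k_t$ grows by a factor $O(n)$.

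Finally, if the answers of the solver lie on a fixed grid with $b$ bits per coordinate, a union bound certifies a single answer from $(nb\ln2+\ln(1/\delta))/\varepsilon$ samples. Our bounds have no such dependence on precision or conditioning. Their constants have not been optimized, and we do not claim a numerical advantage at ordinary machine precision.

\section{Worst-Case Examples}
Both of our algorithms return a convex combination of answers of the solver. So do those of \cite{source,RSD,GCC}, which return a single answer. The following theorem limits what such methods can achieve.

\begin{theorem}\label{th:lower}
Let $n\ge2$ and $\varepsilon\in(0,1/2]$.
\begin{enumerate}
\item[(i)] For every $\eta>0$ and every $\bar N$, there are a problem with compact convex $\Theta$ and convex $f(\cdot,q)$ satisfying Assumption \ref{as:unique}, and a deterministic $\eta$-accurate solver, with the following property. Every convex combination $\theta$ of at most $n/2$ answers on lists of length at most $\bar N$ has $V(\theta)>\varepsilon$.
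\item[(ii)] There is a linear program satisfying Assumption \ref{as:unique} with the following property. If the exact solver is called $k$ times, each time on at most $n/(16\varepsilon)$ i.i.d.\ samples, then with probability at least $1-k(e/4)^{n/2}$ every convex combination $\theta$ of the answers has $V(\theta)>\varepsilon$.
\item[(iii)] There are a problem satisfying Assumption \ref{as:convex}, a solver, and a point $\theta$ with $V(\theta)=2\varepsilon$, such that $\depth_{\mu_N}(\theta)\ge\frac1{2(n+1)}$ for all $N\le(n+1)\ln(n+1)/(4\varepsilon)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

By (i), Algorithm 1 of \cite{source} can return a bad point with probability one when its design step is solved to tolerance $\eta$, already for $n=2$. Larger design samples and further repetitions do not repair this. By (ii), a method with i.i.d.\ design samples and polynomially many calls needs design size $\Omega(n/\varepsilon)$, even with an exact solver. By (iii), the remaining factor $\ln n$ cannot be removed by an argument that uses only a depth of order $1/n$.

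\section{Conclusions}
The guarantee of sequential scenario design can be obtained without exact optimization. Taking centerpoints turns any solver that respects its sampled constraints into a reliable design method, with no assumption beyond convexity and with a logarithmic increase in the size of the design problems. Two gaps remain. The number of calls is bounded below by $n/2$ and above by $O(n^2\ln n)$ at fixed confidence. We also do not know whether the total of $O(n^2\ln n/\varepsilon)$ samples can be made nearly linear in $n$.

\appendices
\section{Proof of Lemma \ref{lem:net}}\label{app:net}
Let Bad be the event that some closed halfspace $H$ with $\mu(H)\le a/30$ contains at least $aK$ of the points. Draw $15K$ further independent points. Such an $H$ contains at most $aK/2$ of them on average, hence at most $aK$ with probability at least $1/2$. Therefore $\Pr\{\text{Bad}\}\le2\Pr\{\text{Bad}'\}$, where Bad$'$ is the event that some closed halfspace contains at least $aK$ original points and at most $aK$ further points.

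We may generate the $16K$ points first, in $K$ groups of $16$, and then choose one original point uniformly in each group. Condition on the points. Halfspaces have VC dimension $n+1$, so by Sauer's lemma they cut out at most $(16eK/(n+1))^{n+1}$ sets of positions. A set of $r$ positions witnesses Bad$'$ only if at least $t=\max\{aK,r/2\}$ of its positions are chosen. This has probability at most $2^r16^{-t}\le4^{-t}\le4^{-aK}$.

We use the elementary inequality
\begin{equation}\label{eq:log}
\ln(ex)\le\alpha x+\ln(1/\alpha),\qquad x,\alpha>0,
\end{equation}
with $x=K/(n+1)$ and $\alpha=a/3$. Since $\ln4-1/3>1$, it gives
\[
\Pr\{\text{Bad}\}\le2\left(\frac{16eK}{n+1}\right)^{n+1}4^{-aK}\le2\left(\frac{48}a\right)^{n+1}e^{-aK}\le\beta .
\]

\section{Proof of Lemma \ref{lem:depth}}\label{app:depth}
Write $B(\nu)\doteq25n\exp(-N\nu/(32n))$. We first show that a random cone is likely to contain a fixed vector. This is a conic form of the sampling argument in \cite{FD}, where Forster's transform is likewise combined with a split of the sample into two halves. We claim no novelty for it, and we prove the version needed here.

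\begin{lemma}\label{lem:cone}
Let $N=2h$ and let $v_1,\ldots,v_N$ be independent copies of a finitely supported random vector $v\in\R^n$, with $\Pr\{v\ne0\}=\nu>0$. There is a deterministic $g\in\R^n$ such that, with probability at least $1-B(\nu)$, we can write $g=\sum_i\lambda_iv_i$ with all $\lambda_i\ge0$ and with $\lambda_iv_i\ne0$ for some $i$.
\end{lemma}
\begin{IEEEproof}
For a subspace $W$, let $\pi(W)=\Pr\{v\in W\setminus\{0\}\}$. Among the nonzero subspaces maximizing $\pi(W)/\dim W$, choose one of least dimension $d$. Put $p=\pi(W)/d\ge\nu/n$. Every nonzero proper subspace $W'$ of $W$ satisfies
\begin{equation}\label{eq:sub}
\pi(W')<p\dim W'.
\end{equation}

\emph{Normalization.} Identify $W$ with $\R^d$, and let $\Pr'$ and $\E'$ denote conditioning on $v\in W\setminus\{0\}$. We claim that $F(A)=\E'\ln\|Av\|$ attains its minimum over the matrices of determinant one. By polar decomposition, it suffices to consider symmetric positive definite matrices. Take a sequence of these with norm tending to infinity, and write their eigenvalues as $e^{a_1}\ge\cdots\ge e^{a_d}$, where $\sum_ja_j=0$. Along a subsequence, the orthonormal eigenvectors converge to $e_1,\ldots,e_d$. Let $j(v)$ be the first index with $e_j^Tv\ne0$. Since the support is finite, $\ln\|Av\|\ge a_{j(v)}-O(1)$ uniformly on it. Summation by parts gives
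\[
\E'a_{j(v)}=\sum_{j=1}^{d-1}(a_j-a_{j+1})\left({\Pr}'\{j(v)\le j\}-\frac jd\right).
\]
The last factor is positive, by \eqref{eq:sub} applied to the span of $e_{j+1},\ldots,e_d$. As $a_1-a_d\to\infty$, we get $F(A)\to\infty$, which proves the claim.

Let $A$ be a minimizer. Put $u=Av/\|Av\|$ if $v\in W\setminus\{0\}$ and $u=0$ otherwise, and define $u_i$ from $v_i$ in the same way. Differentiating $F(e^{tX}A)$ at $t=0$ gives $\E[u^TXu]=0$ for every symmetric $X$ of trace zero. Hence $\E[uu^T]=pI_d$.

\emph{Representation.} Put $s=hp$. Let $G_1$ and $r_1$ be the sums of $u_iu_i^T$ and of $u_i-\E u$ over $i\le h$, and let $G_2$ and $r_2$ be the same sums over $i>h$. If $G_1$ and $G_2$ are invertible, then
\begin{equation}\label{eq:rep}
N\,\E u=\sum_{i\le h}\left(1-u_i^TG_1^{-1}r_2\right)u_i+\sum_{i>h}\left(1-u_i^TG_2^{-1}r_1\right)u_i .
\end{equation}
The matrix $G_1$ is a sum of independent positive semidefinite matrices of norm at most one, and its mean is $sI_d$. The matrix Chernoff inequality \cite{Tropp} therefore gives $\Pr\{\lambda_{\min}(G_1)\le s/2\}\le de^{-s/8}$.

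Condition on a first half with $\lambda_{\min}(G_1)>s/2$, and fix $i\le h$ with $u_i\ne0$. Then $\|G_1^{-1}u_i\|<2/s$. Let $w$ be the unit vector in the direction of $G_1^{-1}u_i$. The coefficient of $u_i$ in \eqref{eq:rep} is positive unless $w^Tr_2\ge s/2$. Now $w^Tr_2$ is a sum of independent centered variables bounded by $2$, with total variance at most $s$. By Bernstein's inequality,
\[
\Pr\{w^Tr_2\ge s/2\}\le\exp\left(-\frac{s^2/4}{2(s+s/3)}\right)=e^{-3s/32}.
\]
The expected number of $i\le h$ with $u_i\ne0$ is $sd$. We take a union bound over these indices, average over the first half, and repeat with the halves exchanged. Thus both matrices are invertible, and all nonzero $u_i$ have positive coefficients in \eqref{eq:rep}, except with probability at most
\[
2d(1+s)e^{-3s/32}\le25\,d\,e^{-s/16}\le B(\nu).
\]
Here we used $1+s\le32e^{-31/32}e^{s/32}$ and $s\ge N\nu/(2n)$. Invertibility implies that some $u_i$ is nonzero. Multiplying \eqref{eq:rep} by $A^{-1}$ proves the lemma with $g=NA^{-1}\E u$.
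\end{IEEEproof}

We now prove Lemma \ref{lem:depth}. Fix $\theta\in\Theta$.

\emph{Finite case.} Suppose that $\Q$ is finite and the solver is deterministic. We may assume $V(\theta)>0$, because $B(0)>1$. For $q\in\Q$, let $P(q)$ be the convex hull of all points returned on lists of length $N$ that contain $q$. It is a polytope, possibly empty, and $P(q)\subset C(q)$ by convexity. If $\theta\notin C(q)$, choose $v(q)\ne0$ such that
\[
v(q)^T(y-\theta)>0\qquad\text{for all }y\in P(q).
\]
Otherwise put $v(q)=0$. Then $\Pr\{v(q)\ne0\}=V(\theta)$.

Apply Lemma \ref{lem:cone} to $v_i=v(q^{(i)})$. A point $y$ returned on $q^{(1)},\ldots,q^{(N)}$ lies in every $P(q^{(i)})$. On the event of that lemma it therefore satisfies
\[
g^T(y-\theta)=\sum_i\lambda_iv_i^T(y-\theta)>0.
\]
Consequently the set $\{y:g^T(y-\theta)\le0\}$ has $\mu_N$-measure at most $B(V(\theta))$. This set is either a closed halfspace containing $\theta$ or all of $\R^n$. In both cases \eqref{eq:depth} follows.

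\emph{General case.} Draw $m$ i.i.d.\ samples, and an independent seed for each $N$-tuple of indices in $[m]$. Conditionally on these, we have a deterministic solver on the finite uncertainty set $[m]$ with the uniform law. The probability of violation of $\theta$ in this problem is the fraction $V_m$ of the $m$ samples that it violates.

Call this solver on $K$ independent uniform $N$-tuples. Give mass $1/K$ to each returned point, and let $\Delta_{m,K}$ be the depth of $\theta$ for this empirical measure. The expectation of an infimum is at most the infimum of the expectations. Hence the finite case gives $\E\Delta_{m,K}\le\E B(V_m)$.

Let $m\to\infty$ with $K$ fixed. Then $\E B(V_m)\to B(V(\theta))$, and the probability that an index is repeated among the $K$ tuples tends to zero. Given that no index is repeated, the $K$ answers are distributed as those of $K$ independent calls in the original problem. The expected depth of $\theta$ for the empirical measure of $K$ such calls is therefore at most $B(V(\theta))$. As $K\to\infty$, this empirical measure converges almost surely to $\mu_N$, uniformly over halfspaces, by the Vapnik--Chervonenkis theorem. This proves \eqref{eq:depth}.

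\section{Proof of Theorem \ref{th:one}}\label{app:one}
The bounds on the number and size of the calls hold by construction, and $k_0\le k_t$ because $\gamma\le1/2$. For the analysis, generate all the i.i.d.\ answers $y_1,\ldots,y_{k_t}$, whether or not the algorithm stops early.

A candidate with $V(\widehat\theta_k)>\varepsilon$ passes validation with conditional probability at most $(1-\varepsilon)^M\le\delta/(3k_t)$. As in \cite{source}, summing over $k$ bounds the probability of a bad early exit, here by $\delta/3$.

If $\widehat\theta_{k_t}$ is defined, every closed halfspace containing it contains at least $\gamma k_t/4$ of the answers. Apply Lemma \ref{lem:net} with $a=\gamma/4$. Outside an event of probability at most $\delta/3$, we obtain $\depth_{\mu_N}(\widehat\theta_{k_t})\ge\gamma/120$. The candidate belongs to $\Theta$, and \eqref{eq:depth} is a deterministic inequality valid on all of $\Theta$. Hence
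\[
V(\widehat\theta_{k_t})\le\frac{32n}N\ln\frac{3000\,n}\gamma\le\varepsilon .
\]
If the solver never fails, $\widehat\theta_{k_t}$ is always defined. This proves (i).

For (ii), let $Z_k$ count the points of cost at most $J$ among $y_1,\ldots,y_k$. Hoeffding's inequality gives $\Pr\{Z_k\le k/4\}\le e^{-k/8}$, and
\[
\sum_{k\ge k_0}e^{-k/8}\le9e^{-k_0/8}\le\delta/3.
\]
Outside the union of these events, $\widehat\theta_k$ is defined for all $k_0\le k\le k_t$ and is a convex combination of points of cost at most $J$. Together with (i), this proves (ii).

\section{Proof of Theorem \ref{th:two}}\label{app:two}
\emph{Step 1: the routine.} Apply Lemmas \ref{lem:net} and \ref{lem:depth} to the distribution defined by the current weights. With conditional probability at least $7/8$, the point $z$ has depth at least $\gamma/30$ for the law of the solver's answer. The fraction of the weight that it violates is then at most $(32n/N_0)\ln(750n/\gamma)\le\gamma/3$. So \textsc{Reduce} terminates almost surely, after at most $\frac87RK_0$ calls on average.

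Suppose that its output violates an entry of the list. By \eqref{eq:miss}, at least $\gamma R$ accepted points violate that entry, so its final weight is at least $2^{\gamma R}$. The total weight is at most $m(1+\gamma/3)^R\le me^{\gamma R/3}$. Since $\ln2-1/3>1/3$, this gives $R\le(3/\gamma)\ln m$, a contradiction. The output therefore satisfies the whole list.

\emph{Step 2: one iteration.} We show that
\begin{equation}\label{eq:quarter}
\Pr\{V(\widehat\theta_k)>\varepsilon/4\}\le1/4 .
\end{equation}
Draw $L+1$ i.i.d.\ samples. For every $T\subset[L+1]$, let $y(T)$ be the output of an independent run of \textsc{Reduce} on the sublist indexed by $T$. Given all these outputs, let $\mu$ be the law of $y(T)$ for a uniform subset $T$ of $[L+1]$. Let $\mu^{(i)}$ be its law given $i\notin T$, so that $\mu\ge\mu^{(i)}/2$.

For each $i$, let $\theta^{(i)}$ be the centerpoint of $K_0$ independent draws from $\mu^{(i)}$. It has the law of $\widehat\theta_k$. Let Deep$_i$ be the event $\depth_{\mu^{(i)}}(\theta^{(i)})\ge\gamma/30$. By Lemma \ref{lem:net}, $\Pr\{\text{Deep}_i\}\ge7/8$. The pair formed by $\theta^{(i)}$ and the indicator of Deep$_i$ is independent of $q^{(i)}$, and its law does not depend on $i$. Hence
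\begin{equation}\label{eq:loo}
\E\left[V(\theta^{(1)})\mathbf 1_{\text{Deep}_1}\right]=\frac{\E|I|}{L+1},
\qquad I\doteq\{i:\text{Deep}_i\text{ holds and }\theta^{(i)}\notin C(q^{(i)})\}.
\end{equation}

We claim that $|I|\le D$ for every realization. Put $b=|I|$ and $\tau=\gamma/60$. We may assume $b\ge n+1$. For $i\in I$, the polytope $\conv\{y(T):i\in T\}$ is contained in $C(q^{(i)})$ by Step 1. So some closed halfspace $H_i$ contains $\theta^{(i)}$ and misses this polytope, and $\mu(H_i)\ge\tau$.

For $y\in\R^n$, let $S(y)=\{i\in I:y\in H_i\}$, and let $\mathcal S$ be the family of all these sets. Membership in $H_i$ is the sign condition of a linear function of $(y,1)\in\R^{n+1}$, so Sauer's lemma gives $|\mathcal S|\le(eb/(n+1))^{n+1}$. The set $S(y(T))$ is always disjoint from $T$, and its mean size for uniform $T$ is at least $\tau b$. By Jensen's inequality,
\[
2^{\tau b}\le\E_T\,2^{|S(y(T))|}\le\sum_{S\in\mathcal S}2^{|S|}\,{\Pr}_T\{T\cap S=\emptyset\}=|\mathcal S| .
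\]
With $x=b/(n+1)$, this and \eqref{eq:log} give $\tau x\ln2\le\ln(ex)\le\tau x/3+\ln(3/\tau)$. Thus $x\le(3/\tau)\ln(3/\tau)$, which is the claim. By \eqref{eq:loo} and Markov's inequality, the probability in \eqref{eq:quarter} is at most $1/8+4D/(\varepsilon L)\le1/4$.

\emph{Step 3: validation.} By the multiplicative Chernoff inequalities, a candidate with $V>\varepsilon$ is accepted with probability at most $e^{-\varepsilon M_k/8}\le\delta4^{-k}$. Summing over $k$ gives the stated confidence. A candidate with $V\le\varepsilon/4$ is rejected with probability at most $e^{-\varepsilon M_k/12}\le1/4$. By \eqref{eq:quarter}, every iteration that is reached is the last with conditional probability at least $9/16$, which gives (ii) and termination.

Iteration $k$ draws $L+M_k$ samples and makes on average at most $\frac87K_0^2\lceil(3/\gamma)\ln(2L)\rceil$ calls. Together with (ii), this gives (iii). Property (i) holds by construction. Finally, $\sol$ is a convex combination of answers of the solver, and each sampled problem is a relaxation of \eqref{eq:robust}. This gives (iv).

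\section{Proof of Theorem \ref{th:lower}}\label{app:lower}
(i) We index points in convex position by subsets of $\Q$, as in the planar example of \cite{BJ}; see also \cite{Feldman} for a related construction. Let $q$ be uniform on $[m]$, where $m\ge n$ and $m>2\bar N$. Choose distinct real numbers $t_T$ for $T\subset[m]$, and put $p_T=(t_T,t_T^2,\ldots,t_T^n)$. Let $\Theta$ be the convex hull of these points, and let $\Sigma$ be a full-dimensional simplex in its interior. Define
\[
C(q)=\conv\left(\Sigma\cup\{p_T:q\in T\}\right),\qquad f(\theta,q)=\operatorname{dist}(\theta,C(q)).
\]
The sampled feasible sets form a finite family of polytopes containing $\Sigma$, so Assumption \ref{as:unique} holds for generic $c$. Scale $c$ so that the cost varies by at most $\eta$ on $\Theta$. The solver returns $p_T$, where $T$ is the set of values in its list. It is $\eta$-accurate.

Let $\theta$ be a convex combination, with positive coefficients, of distinct points $p_{T_1},\ldots,p_{T_j}$, where $j\le n/2$ and $|T_l|\le\bar N$. The polynomial $\prod_l(t-t_{T_l})^2$ has degree at most $n$. It therefore defines an affine function on $\R^n$ that vanishes at these points and is positive at all other $p_T$, hence also on $\Sigma$. If $\theta\in C(q)$, then $\theta$ must be a convex combination of those $p_{T_l}$ with $q\in T_l$. The points $p_{T_l}$ are affinely independent, so $q$ belongs to every $T_l$. Hence $V(\theta)\ge1-\bar N/m>1/2\ge\varepsilon$.

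(ii) Let $\Theta=[0,2]^n$ and $c=(1,\ldots,1)^T$. Let $q=j$ with probability $2\varepsilon/n$ for each $j\in[n]$, and $q=0$ otherwise. The constraint is $\theta_j\ge1$ for $q=j$, and it is void for $q=0$. The minimizer is the indicator vector of the nonzero values observed.

The number of nonzero samples in a call is binomial with mean at most $n/8$. By Chernoff's inequality, it reaches $n/2$ with probability at most $(e/4)^{n/2}$. If this happens in no call, every answer has more than $n/2$ zero coordinates. Every convex combination of the answers then has more than $n/2$ coordinates below one, and so has $V>\varepsilon$.

(iii) Let $\Theta$ be an $n$-dimensional simplex with barycentric coordinates $\xi_1,\ldots,\xi_{n+1}$. For each $j\in[n+1]$, the constraint $\xi_j\le0$ is drawn with probability $p=2\varepsilon/(n+1)$. With the remaining probability the constraint is void. The solver returns a uniformly chosen vertex whose constraint has not been drawn, and it fails if there is none.

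Let $Z$ be the number of such vertices. Since $p\le1/2$, we have $\E Z=(n+1)(1-p)^N\ge(n+1)e^{-2pN}\ge1$. Since $1-2p\le(1-p)^2$, we have $\E Z^2\le\E Z+(\E Z)^2$. Hence $\Pr\{Z>0\}\ge(\E Z)^2/\E Z^2\ge1/2$. By symmetry, $\mu_N$ gives mass at least $\frac1{2(n+1)}$ to each vertex. Every closed halfspace containing the barycenter contains a vertex, and the barycenter has $V=2\varepsilon$.

\end{document}
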